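# Rank-Then-Resample: Unlearning Sharp Modes on Every Prompt in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a frozen language model that has learned a mixture of a retain distribution and a forget distribution. On a prompt that quotes memorized text, the forget component can outweigh the retain component by an exponential factor. Rejection sampling is then infeasible, and an accurate classifier need not say anything about the correct response. We show that the retain response can nevertheless be recovered. Our method, **Rank-Then-Resample**, searches the prefix tree using only the *order* of the base model's probabilities. If the forget completions grow at a rate below the min-entropy rate of the retain model, it samples the retain response to exponentially small total variation error in expected polynomial time. It needs no training, and neither its error nor its cost depends on the weight of the forget component. For general mixtures, one sequence of *masking coefficients* controls both quantities: its last term bounds the error and its largest term bounds the cost. Lower bounds show that both dependences are necessary. The underlying result is a sampler for arbitrary tilts whose cost is governed by *rank coverage*, which never exceeds the usual coverage coefficient and can be arbitrarily smaller.

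## 1 Introduction

A language model that has memorized a document will continue it when shown its opening. *Machine unlearning* asks that, once the document is deleted, the model respond as if it had been trained without it. Retraining is expensive, so many methods keep the model frozen and correct its output at inference time.

Block, Mohri, Mokhtari and Shakkottai [BMMS26] formalize this as follows. The base model is a mixture $p=(1-\gamma)p_r+\gamma p_f$ of a retain and a forget distribution, and the goal is to sample from $p_r$. They identify sharply concentrated $p_f$ as the main obstacle, and propose tempering $p$ before tilting it with a classifier. Their guarantees concern unconditional densities, grow with the peak of $p_f$, and include a bias from tempering. They also compare removing a sharp mode with adding one, a task known to be hard when the base model covers the target poorly [FMR25, HBL+25].

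The problem is hardest after conditioning on a prompt $x$. Then
$$p(\cdot\mid x)\;\propto\;p_r(\cdot\mid x)+M\,p_f(\cdot\mid x),$$
and the odds $M$ can be exponential in the length of the quoted text. Rejection sampling needs $1+M$ draws on average, even with a perfect classifier. We ask when $p_r(\cdot\mid x)$ can be sampled efficiently, however large $M$ is.

**Contributions.** A sharp mode can change probabilities by any factor, but it has little effect on ranks. Adding arbitrary mass to $K$ prefixes pushes any other prefix down by at most $K$ places. We turn this observation into an algorithm and determine its limits.

Let $\beta_j$ bound the retain probability of each length-$j$ prefix, and define the masking coefficient
$$\omega_j=\sum_{|u|=j}\min\{\beta_j,\;Mp_f(u\mid x)\}.$$
If $p_f$ has at most $K_j$ prefixes of length $j$, then $\omega_j\le K_j\beta_j$ for every $M$. Our main result (Theorem 3.4) is a sampler that looks $\ell$ tokens ahead over a vocabulary of size $V$, with
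$$\text{error }\;O(\omega_\ell+\varepsilon),\qquad\text{expected extra queries }\;\big(1+\max_{j\le\ell}\omega_j\big)\cdot\mathrm{poly}\big(\ell,\log V,\log\tfrac1\varepsilon\big).$$
Under an entropy gap, its answers are statistically indistinguishable from those of the retain model, even under adaptively chosen prompts (Corollary 3.5). The forget set may be unknown and exponentially large. In contrast, tempering followed by tilting can have error close to one at every temperature when only one sequence is to be forgotten (Proposition 3.2).

We then prove lower bounds for every dyadic profile $(K_j,\beta_j)$ (Theorem 3.8). If $K_j\beta_j$ never becomes small, unlearning is impossible. If it first rises to a peak, the number of queries must grow linearly with that peak, even given a perfect classifier of complete responses.

The sampler is not specific to unlearning. It applies to any tilt $q$ of the base model, at a cost linear in $\max_u q(u)\operatorname{rank}(u)$ in place of the coverage coefficient $\max_u q(u)/p(u)$ (Theorem 3.6). The technical difficulty is that ranks are exponentially large and their estimates are heavy-tailed. We handle this with pilot runs that are built only when needed and analyzed by exchangeability.

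Finally, a learned classifier lets us confine the entropy assumption to forget prompts (Theorem 3.10).

### 1.1 Related Work

Several methods unlearn by adjusting the logits of a frozen model [ER23, JLZ+24, ML26]. The closest work is [BMMS26], whose mixture model we adopt. Other methods filter complete responses [BKD+26, TSP26]. Tiwary et al. [TSP26] observe that rejection sampling becomes prohibitive on forget prompts, and respond by suppressing the tokens of rejected drafts. Explicitly identified prefixes can be removed one at a time, as in grammar-aligned decoding [PWB+24], but enumeration does not scale to an exponentially large forget set. Excluding the top next tokens is also used as a diversity heuristic [WRG+26]. We know of no earlier guarantee of efficient recovery of $p_r(\cdot\mid x)$ for arbitrary $M$ and an unknown, exponentially large forget set.

Guarantees for guided sampling assume an approximate value function that is numerically close to the true one [RSS+25, GCR+26]. The high-accuracy particle method of Golowich et al. [GCR+26] assumes a two-sided uniform error bound and bounded action-level coverage. Our condition is one-sided and ordinal, and we need no value function. Our access is stronger than theirs, since we read whole next-token distributions. Rege [Reg26] separates access models of this kind, and Remark 3.9 shows that samples alone do not suffice here.

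We use several known tools. Pruning with inverse-probability weights comes from [HT52, FC03] and is applied to language models in [SKP+26]. Related tree-sampling ideas appear in [Che92, Lyo92, AV94]. Keeping an item with probability inversely proportional to its rank is the principle behind all-distances sketches [Coh15]. Our last step uses the standard projection onto capped distributions [BHK09] and an outer rejection loop as in [GCR+26]. Spending time inversely proportional to the probability of an event is familiar from expected-time simulation [GK96].

**Notation.** The vocabulary $\mathcal V$ has size $V\ge2$. Responses lie in $\mathcal V^H$, with padding if necessary. For a distribution $q$ on responses and a prefix $u$, we write $q(u)$ for the probability that the response starts with $u$. Total variation distance is denoted $\mathrm{TV}$.

## 2 Proposed Method: Rank-Then-Resample

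### 2.1 Probabilistic Formulation

Let $p=(1-\gamma)p_r+\gamma p_f$ be a distribution on prompt–response pairs, with $0<\gamma<1$. We assume that $p_r(x)>0$ for each prompt, so that the target is defined. Set
$$\alpha=\alpha(x)=\frac{(1-\gamma)p_r(x)}{p(x)},\qquad M=\frac{1-\alpha}{\alpha}.$$
When a single prompt is under discussion we omit it. Every response prefix $u$ then satisfies
$$p(u)/\alpha=p_r(u)+Mp_f(u).\tag{1}$$

A *query* at $u$ returns the vector $p(\cdot\mid u)$, or a fixed vector if $p(u)=0$. The sampler does not know $\alpha$, $p_r$ or $p_f$.

Fix ceilings $\beta_j\ge\max_{u\in\mathcal V^j}p_r(u)$. The sampler is given a depth $\ell\le H$ and the single ceiling $\beta_\ell$. This number specifies how sharp a mode must be to be removed. The other ceilings appear only in the analysis.

Order $\mathcal V^j$ by decreasing $p(u)$, breaking ties lexicographically. Write $u'\preceq u$ if $u'$ comes no later than $u$, and let $\operatorname{rank}(u)=|\{u':u'\preceq u\}|$.

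### 2.2 Rank-Then-Resample Procedure

A *pass* of width $N\ge1$ gives the empty prefix weight $w_0=1$. It then performs three steps at each level $j=1,\dots,\ell$.

**Expand.** Query every $u\in\mathcal V^{j-1}$ with $w_{j-1}(u)>0$. For all $u\in\mathcal V^{j-1}$ and $v\in\mathcal V$, set $a_j(uv)=w_{j-1}(u)$. The prefixes with $a_j>0$ are the *candidates*, and their probabilities under $p$ are now known.

**Rank.** Sort the candidates and form
$$R_j(u)=\sum_{u'\preceq u}a_j(u'),\qquad \bar R_j=\sum_{u'}a_j(u').$$
Choose a nonnegative rank estimate $L_j$, as specified below.

**Resample.** Let $b_j(u)=\max\{a_j(u),L_j(u)/N\}$. Each candidate independently survives with probability $a_j(u)/b_j(u)$. Survivors receive weight $w_j(u)=b_j(u)$, and all other prefixes receive weight zero.

To turn the final weights into a response, define
$$g_c(u)=\min\{\beta_\ell,\,c\,p(u)\},\qquad \Phi(c)=\sum_{u\in\mathcal V^\ell}w_\ell(u)g_c(u).$$
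Let $c_t$ be the least $c\ge 0$ with $\Phi(c)\ge t$. If there is none, put $c_t=\infty$ and $g_\infty=\lim_{c\to\infty}g_c$.

**Single-pass sampler.** Run one pass with $L_j=R_j$. Draw $u$ with probability proportional to $w_\ell(u)g_{c_1}(u)$, and let the base model generate the remaining $H-\ell$ tokens.

When the incoming weights are equal, the $i$-th candidate survives with probability $\min\{1,N/i\}$. The pass is therefore a beam search with a harmonic tail.

### 2.3 High-Accuracy Implementation

A rare, heavy survivor can make $R_j$ far larger than the true rank. For high accuracy we replace $R_j$ by lower confidence bounds from independent runs. Given $C\ge1$ and $\varepsilon\in(0,1/2]$, set
$$N=\lceil128\,C\ell\ln(2/\varepsilon)\rceil,\qquad \bar m=\lceil\ell\log_2V\rceil,\qquad n=\lceil\log_2(2\bar mV^\ell/\varepsilon)\rceil.$$

**Rank tables.** There is one table $L_j^m$ for each level $j\le\ell$ and each *stage* $m\in\{1,\dots,\bar m\}$. At level $j$, an *$m$-pass* examines the stages $s=1,\dots,m$ in turn. It sets $L_j=L_j^s$ for the first $s$ such that
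$$\bar R_j\le2^sV^j\quad\text{and}\quad R_j(u)\le2^sL_j^s(u)\ \text{ for every candidate }u.\tag{2}$$
If no stage qualifies, the pass *overflows*, and $w_j$ and all later weights are zero.

To build $L_j^m$, run $n$ groups of $2^m$ fresh $m$-passes, called *pilots*, and stop each one once it has computed $R_j$. Write $R_j^{i,k}$ for the result of pilot $k$ in group $i$, and set
$$L_j^m(u)=\min_{i\le n}\;2^{-m}\sum_{k\le2^m}R_j^{i,k}(u).\tag{3}$$
These pilots use only tables of levels below $j$ and stages at most $m$, so the definition is not circular.

**Main passes.** A *main pass* is an $\bar m$-pass with one change: on overflow it continues, using the rank estimate zero at that level and all later ones. The tables of stage $m$ are built, for all levels, only when a main pass first examines stage $m$. All main passes share the same tables.

**Selection.** The routine $\mathrm{Select}(g,D)$ makes at most $\lceil32\ln(1/\varepsilon)\rceil$ trials. Each trial runs a fresh main pass and returns $u$ with probability
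$$\frac{w_\ell(u)g(u)}{\max\{D,\ \sum_{u'}w_\ell(u')g(u')\}}.$$
If no trial returns a prefix, the output is arbitrary.

**High-accuracy sampler.** Run one main pass to compute $c=c_{1/2}$. Call $\mathrm{Select}(g_c,2)$, and complete the resulting prefix with the base model.

Apart from queries, these procedures only sort, add and look up candidates. They use $V\cdot\mathrm{poly}(\ell,\log V,\log\frac1\varepsilon)$ arithmetic operations per query, so we count only queries.

## 3 Theoretical Guarantees

### 3.1 Unlearning Metric

If a sampler has output law $\hat p_r(\cdot\mid x)$, its *Prompt Error* is
$$\mathcal E(x)=\mathrm{TV}\big(\hat p_r(\cdot\mid x),\,p_r(\cdot\mid x)\big).$$
It bounds the advantage of every test applied to the response, so it detects both leakage and over-forgetting. It also bounds $\sum_yp_f(y\mid x)\,|p_r(y\mid x)-\hat p_r(y\mid x)|$, the conditional form of the Forget Error of [BMMS26].

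### 3.2 Rank Analysis Framework

Define the *rank coverage* of a distribution $q$ and the *masking coefficients* of the mixture by
$$C_\ell(q)=\max_{1\le j\le\ell}\ \max_{u\in\mathcal V^j}\ q(u)\operatorname{rank}(u),\qquad \omega_j=\sum_{u\in\mathcal V^j}\min\{\beta_j,Mp_f(u)\}.$$
Since $\operatorname{rank}(u)\le1/p(u)$, rank coverage is at most the coverage coefficient $\max_u q(u)/p(u)$. The coefficient $\omega_j$ measures how much room the forget component offers for concealing retain mass at level $j$.

**Lemma 3.1.** *We have $C_\ell(p_r)\le1+\max_{j\le\ell}\omega_j$. For every $T\ge1$,*
$$\omega_j\le M^{1/T}\beta_j^{1-1/T}\sum_{u\in\mathcal V^j}p_f(u)^{1/T}.$$
*If $p_f$ gives positive probability to at most $K_j$ prefixes of length $j$, then $\omega_j\le K_j\beta_j$.*

The choice $T=1$ gives $\omega_j\le M$, which corresponds to the cost of rejection sampling. Larger $T$ gives the same power $1/T$ that tempering gives in [BMMS26]. Here the bound holds for all $T$ at once, and no temperature is applied to the output.

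### 3.3 Limits of the Tempered Estimator

The decoder of [BMMS26] draws each token $v$ with probability proportional to $p(v\mid u)^{1/T}\hat f(uv)$. The classifier $\hat f$ estimates the posterior probability of the retain component.

**Proposition 3.2.** *Let $p_r=\mathrm{Bernoulli}(1/3)^{\otimes H}$, let $p_f$ be the point mass at $1^H$, and let $M\ge1$. There is a classifier whose excess cross-entropy risk on this prompt is at most the binary entropy of $\alpha$, such that for every $T\ge1$ the tempered decoder has*
$$\mathcal E(x)\ge1-2e^{-H/400}-H/\sqrt M.$$

For $M\ge H^4$ and $H\to\infty$, the excess risk tends to zero and the error tends to one. Low temperatures reproduce the memorized sequence, and high temperatures distort the retain distribution. The instance itself is easy, since it has $\omega_j\le(2/3)^j$.

### 3.4 Unlearning Guarantees: The Single-Pass Sampler

**Theorem 3.3.** *For every mixture and every prompt, the single-pass sampler makes at most $H+N\ell(1+\ell\ln V)$ queries in expectation and satisfies*
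$$\mathcal E(x)\le2\omega_\ell+\sqrt{\frac1{2N}\sum_{j=1}^\ell(1+\omega_j)}.$$

The first term reflects retain mass that cannot be told apart from forget mass. The second is sampling error, and it vanishes as the width grows. Thus masking at intermediate levels affects only the cost.

### 3.5 Unlearning Guarantees: The High-Accuracy Sampler

The cost in Theorem 3.3 is polynomial in the inverse error, which does not give negligible error in polynomial time. Our main theorem makes this dependence polylogarithmic.

**Theorem 3.4.** *Suppose $C\ge\max\{1,C_\ell(p_r)\}$, which holds if $C\ge1+\max_{j\le\ell}\omega_j$. Then the high-accuracy sampler satisfies*
$$\mathcal E(x)\le13\,\omega_\ell+4\varepsilon,$$
*and its expected number of queries is at most $H+C\cdot\mathrm{poly}(\ell,\log V,\log\frac1\varepsilon)$.*

**Corollary 3.5 (Entropy gap).** *Let $0\le h_f<h_r$ and $A\ge1$, and suppose that $\ell=\lceil\ln(A^2/\varepsilon)/(h_r-h_f)\rceil\le H$. Assume that, at every prompt and for every $j\le\ell$,*

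- *each length-$j$ prefix has retain probability at most $Ae^{-h_rj}$, and*
- *the forget component has at most $Ae^{h_fj}$ prefixes of length $j$.*

*Then the high-accuracy sampler achieves $\mathcal E(x)\le17\varepsilon$ at every prompt, with $H+A^2\,\mathrm{poly}(\ell,\log V,\log\frac1\varepsilon)$ expected queries. An adversary who sees its responses to $Q$ adaptively chosen prompts distinguishes it from $p_r$ with advantage at most $17Q\varepsilon$.*

For fixed $A$, $h_r$ and $h_f$, taking $\ell=H$ gives error $e^{-\Omega(H)}$ in expected polynomial time. No bound depends on $\gamma$, on $M$, or on how $p_f$ distributes its mass over its support.

The same construction samples from any tilt of the base model.

**Theorem 3.6.** *Let $\ell=H$, let $f:\mathcal V^H\to[0,\infty)$ be available by evaluation, and suppose that $q\propto pf$ is well defined. Given $C\ge\max\{1,C_H(q)\}$, one can sample within total variation $4\varepsilon$ of $q$ using $C\cdot\mathrm{poly}(H,\log V,\log\frac1\varepsilon)$ expected queries and evaluations of $f$. The same holds when ranks are defined by any fixed score that can be evaluated on the candidates.*

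The normalizing constant of $q$ may be unknown and arbitrarily small. The guarantee is unchanged if the scores at each level pass through an unknown strictly increasing function.

**Remark 3.7 (Robustness).** The assumptions need not hold exactly.

Suppose that $p_r=(1-\eta)p_r'+\eta p_r''$ and only $p_r'$ obeys the ceilings. Treating $p_r''$ as part of the forget component replaces $\omega_j$ by at most $(\omega_j+\eta)/(1-\eta)$ and adds $\eta$ to the error.

Suppose instead that we query a model $\tilde p$ whose next-token probabilities are within a factor $e^{\pm\xi}$ of those of $p$. Multiplying both components by $\tilde p/p$ on complete responses writes $\tilde p$ as a mixture with $\tilde p_r\le e^{2\xi H}p_r$ and $\tilde M\tilde p_f\le e^{2\xi H}Mp_f$. The ceilings and masking coefficients grow by at most a factor $e^{2\xi H}$, and the target moves by at most $2\xi H$ in total variation. The required relative precision is therefore independent of $M$.

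### 3.6 Lower Bounds

Let $V$ be even. A *dyadic profile* is a sequence $(K_j,\beta_j)_{0\le j\le H}$ with $K_0=\beta_0=1$ in which every ratio $K_j/K_{j-1}$ and $\beta_{j-1}/\beta_j$ lies in $\{1,2,4,\dots\}$ and is at most $V/2$. Let $\mathcal M$ be the class of mixtures in which $p_r$ obeys the ceilings $\beta_j$ and $p_f$ has at most $K_j$ prefixes of each length $j$.

**Theorem 3.8.** *Fix a dyadic profile, $\eta\in\{\frac12,\frac14,\dots\}$ and $1\le h\le H$. Suppose that $K_j\beta_j\ge\eta$ for all $j\le h$.*

1. *If $h=H$, every algorithm has error at least $\eta/2$ on some member of $\mathcal M$, even with full knowledge of $p$.*
2. *If $h<H$, every algorithm with error at most $\eta/2$ throughout $\mathcal M$ makes at least $\frac18\min\{K_h\beta_h,\ \eta K_h\}-1$ expected queries on some member of $\mathcal M$. This holds even if a query may instead evaluate the Bayes classifier $\alpha p_r(y)/p(y)$ on a complete response $y$.*

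Together with Theorem 3.4, this settles every dyadic profile, up to a constant factor in the error and polynomial factors in the cost. Let $\ell$ be the first level with $K_\ell\beta_\ell<\eta$. If there is no such level, error below $\eta/2$ is impossible. Otherwise let $\omega^\star=\max_{0\le j<\ell}K_j\beta_j$. Then:

- error $17\eta$ is achievable with $H+\omega^\star\,\mathrm{poly}(\ell,\log V,\log\frac1\eta)$ expected queries;
- error $\eta/2$ requires at least $\eta\omega^\star/8-1$ expected queries.

In particular, the strict inequality $h_f<h_r$ in Corollary 3.5 cannot be dropped.

The theorem also separates information from computation. Take $V=8$, $H$ even, $K_j=2^{\min\{j,H/2\}}$ and $\beta_j=4^{-\max\{0,\,j-H/2\}}$. The base model determines $p_r$ to within $O(2^{-H/2})$, yet error $1/4$ requires $\Omega(2^{H/2})$ queries.

**Remark 3.9 (Samples do not replace logits).** Let $p_f$ be the point mass at $0^H$. Under $p_r$, let the first token be $1$ or $2$ with probabilities $(\frac34,\frac14)$ or $(\frac14,\frac34)$, and let later tokens be uniform. The two base models differ only in their first-token distributions, by $\alpha/2$ in total variation. The two targets differ by $1/2$. By coupling, an algorithm that only samples next tokens at chosen response prefixes needs $1/(2\alpha)$ expected samples to have error at most $1/8$ on both.

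### 3.7 Unlearning Guarantees with a Learned Classifier

The retain model may be sharp on prompts about facts that it should keep. A classifier can route such prompts away from the rank-based sampler.

Let $\hat f(x,y)\in[0,1]$ have excess cross-entropy risk at most $\delta$ for predicting whether a pair drawn from $p$ came from $p_r$. The *gated sampler* draws up to $k$ responses from $p(\cdot\mid x)$ and accepts each with probability $\hat f(x,y)$, stopping at the first acceptance. If it accepts none, it runs Rank-Then-Resample. Let $\Delta(x)\le1$ be the Prompt Error of this fallback.

**Theorem 3.10.** *The gated sampler satisfies*
$$\mathbb E_{x\sim p_r}\mathcal E(x)\le\sqrt{\frac{\delta}{2(1-\gamma)}}+\frac{\gamma}{(1-\gamma)k},\qquad
\mathbb E_{x\sim p_f}\mathcal E(x)\le\sqrt{\frac{k\delta}{2\gamma}}+\mathbb E_{x\sim p_f}\big[(1-\alpha(x))^k\Delta(x)\big].$$

The first bound makes no assumption on the shape of either component. The second needs the fallback to be accurate mainly on prompts where $\alpha(x)$ is of order $1/k$ or less. For fixed $\gamma$ and $k=\lceil\delta^{-1/3}\rceil$, every term not involving $\Delta$ is $O(\delta^{1/3})$.

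## 4 Conclusion

In the mixture model of unlearning, the weight of a sharp mode is not what makes it hard to remove. The relevant quantity is how much retain mass it could conceal. Masking at the final level limits the error, and peak masking determines the cost. Under an entropy gap, a frozen model can match the retain model on every prompt with negligible error in expected polynomial time.

These results assume that the base model represents the mixture to good relative accuracy, including its small probabilities. They concern generated responses, and do not hide the weights or the running time. The polynomial in Theorem 3.4 has high degree, and we have not tested either sampler on trained models.

## A Proofs

### A.1 Proof of Lemma 3.1

For $u\in\mathcal V^j$, let $\psi_j(u)=\min\{\beta_j,p(u)/\alpha\}$. This function is nonincreasing along $\preceq$. By (1),
$$p_r\le\psi_j\le p_r+\min\{\beta_j,Mp_f\},\qquad\text{so}\qquad\sum_u\psi_j(u)\le1+\omega_j.\tag{4}$$
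Hence $p_r(u)\operatorname{rank}(u)\le\sum_{u'\preceq u}\psi_j(u')\le1+\omega_j$.

The second claim follows from $\min\{s,t\}\le s^{1-1/T}t^{1/T}$. For the third, the sum defining $\omega_j$ has at most $K_j$ nonzero terms, each at most $\beta_j$. ∎

### A.2 Proof of Proposition 3.2

Take $\hat f\equiv\alpha$. Its risk is the binary entropy of $\alpha$, and it cancels from the decoder. Let $G$ be the event that the response has more than $0.37H$ ones. Hoeffding's inequality gives $p_r(G)\le e^{-H/400}$.

Suppose $T\ge2$. At every prefix, the base odds of $0$ against $1$ are at most $2$. The decoder therefore emits $1$ with conditional probability at least $1/(1+\sqrt2)>0.41$. By stochastic domination and Hoeffding's inequality, $G$ has probability at least $1-e^{-H/400}$.

Suppose $T\le2$. At an all-ones prefix, the base odds are at most $1/M$ and the tempered odds are at most $M^{-1/2}$. The output is $1^H\in G$ with probability at least $1-H/\sqrt M$. ∎

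### A.3 Supporting Lemmas

**Lemma A.1 (Weights).** *Fix any tables, and run a pass with fresh coins. Then $\mathbb Ea_j(u)=\mathbb Ew_j(u)=1$, $\mathbb ER_j(u)=\operatorname{rank}(u)$ and $\mathbb E\bar R_j=V^j$. For an $m$-pass, which can be terminated by overflow, these hold as upper bounds. Every nonzero weight is at least one, and whenever there is a candidate,*
$$\sum_{u:\,a_j(u)>0}\frac{a_j(u)}{R_j(u)}\le1+\ln\bar R_j.\tag{5}$$

*Proof.* The estimate $L_j$ is chosen before the coins of level $j$ are tossed, so $w_j(u)$ has conditional mean $a_j(u)$. Induction gives the expectations, and termination can only reduce them. A survivor's weight is at least its parent's, and hence at least one.

List the candidates in order as $u_1,u_2,\dots$. The first term of (5) is one. For $i\ge2$, the $i$-th term is $1-R_j(u_{i-1})/R_j(u_i)\le\ln\big(R_j(u_i)/R_j(u_{i-1})\big)$. These terms telescope, and $R_j(u_1)\ge1$. ∎

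**Lemma A.2 (Completion).** *If the law of $u\in\mathcal V^\ell$ is within $\zeta$ of the level-$\ell$ marginal of $p_r$, then completing $u$ with the base model gives error at most $\zeta+\omega_\ell$.*

*Proof.* By the triangle inequality we may take $u\sim p_r$. The law $p(\cdot\mid u)$ is a mixture of $p_r(\cdot\mid u)$ and $p_f(\cdot\mid u)$. The second component is used with total probability
$$\sum_{u:\,p_r(u)>0}\frac{p_r(u)\,Mp_f(u)}{p_r(u)+Mp_f(u)}\le\sum_u\min\{p_r(u),Mp_f(u)\}\le\omega_\ell.\qquad∎$$

### A.4 Proof of Theorem 3.3

The top candidate has $R_j=a_j$, so it always survives. By induction it has positive probability under $p$, and the output is well defined.

A candidate survives with probability at most $Na_j/R_j$. By (5) and Jensen's inequality, level $j$ has at most $N(1+j\ln V)$ expected survivors. Summing over $0\le j<\ell$ gives the query bound.

For the error, let $W_j=\sum_uw_j(u)p_r(u)$ and $G_j=\sum_ua_j(u)\psi_j(u)$. Since $\sum_ua_j(u)p_r(u)=W_{j-1}$, the sequence $W_j$ is a nonnegative martingale with $W_0=1$. By (4), $\mathbb EG_j\le1+\omega_j$. Monotonicity of $\psi_j$ gives
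$$p_r(u)R_j(u)\le\sum_{u'\preceq u}a_j(u')\psi_j(u')\le G_j.$$

Condition on the levels before $j$. The weight $w_j(u)$ has variance $a_j(b_j-a_j)\le a_jR_j/N$, so
$$\operatorname{Var}(W_j)\le\frac1N\sum_ua_j(u)\,p_r(u)^2R_j(u)\le\frac{W_{j-1}G_j}N.$$
If $W_{j-1}>0$, the inequality $\ln t\le t-1$ gives, still conditionally,
$$\mathbb E[W_j\ln W_j]-W_{j-1}\ln W_{j-1}\le\frac{\operatorname{Var}(W_j)}{W_{j-1}}\le\frac{G_j}N.$$
If $W_{j-1}=0$, the left side is zero. Thus $\mathbb E[W_\ell\ln W_\ell]\le\sum_j(1+\omega_j)/N$. Pinsker's inequality, applied to the probability density $W_\ell$, yields
$$\tfrac12\,\mathbb E|W_\ell-1|\le\sqrt{\frac1{2N}\sum_{j=1}^{\ell}(1+\omega_j)}.\tag{6}$$

Define
$$X=\sum_uw_\ell(u)\min\{\beta_\ell,Mp_f(u)\},\qquad\text{so that}\quad\mathbb EX=\omega_\ell.\tag{7}$$
Let $\nu$ be the normalized vector from which the prefix is drawn, and let $\nu^*=w_\ell\,g_{1/\alpha}=w_\ell\psi_\ell$. By (4), $\|\nu^*-w_\ell p_r\|_1\le X$.

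One of $\nu$ and $\nu^*$ dominates the other pointwise. If $c_1<\infty$, this holds because $\nu=w_\ell g_{c_1}$ and $g_c$ is monotone in $c$. If $c_1=\infty$, normalization increases the weights, so $\nu\ge w_\ell g_\infty\ge\nu^*$. Therefore
$$\|\nu-\nu^*\|_1=\Big|1-\sum_u\nu^*(u)\Big|\le|W_\ell-1|+X.$$
Since $\mathbb E[w_\ell p_r]=p_r$, we obtain $\mathrm{TV}(\mathbb E\nu,p_r)\le\omega_\ell+\frac12\mathbb E|W_\ell-1|$. Now apply (6) and Lemma A.2. ∎

### A.5 Supporting Lemmas for Main Passes

For the analysis, toss the coins of all possible pilots in advance, and denote them by $\mathcal T$. Building tables on demand does not change their values. Given $\mathcal T$, the main passes are independent and identically distributed.

**Lemma A.3 (Few runs hold a majority).** *Let $R^0,\dots,R^B$ be i.i.d. random nondecreasing functions on a finite totally ordered set, with values in $\{0\}\cup[1,\infty)$ and $\mathbb E\max R^0\le S$. Then*
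$$\Pr\Big(\exists u:\ R^0(u)>\sum_{k=1}^BR^k(u)\Big)\le\frac{1+\log_2\big(1+(B+1)S\big)}{B+1}.$$

*Proof.* Call a function a *leader* if it exceeds the sum of all the others at some point. Suppose there are $J\ge1$ leaders, and choose one such point for each. The points are distinct, so we may number the leaders in the order of their points.

Let $t_i\ge1$ be the value of leader $i$ at its point. Monotonicity gives $t_i>t_1+\dots+t_{i-1}$. Hence
$$2^{J-1}\le\sum_it_i\le\sum_k\max R^k.$$
So $J\le1+\log_2(1+\sum_k\max R^k)$, and this also holds when $J=0$. By symmetry, the probability in question is $\mathbb EJ/(B+1)$. Jensen's inequality completes the proof. ∎

**Lemma A.4 (Overflow).** *Let $\theta_m$ be the probability, given $\mathcal T$, that a fresh $m$-pass overflows, and put $\theta_0=1$. With $\Gamma=9\ell n\bar m$,*
$$\|\theta_m\|_2:=(\mathbb E\theta_m^2)^{1/2}\le\Gamma\,2^{-m}\qquad(0\le m\le\bar m).$$

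*Proof.* Let $m\ge1$. On overflow at level $j$, condition (2) fails for $s=m$. The event $\bar R_j>2^mV^j$ has conditional probability at most $2^{-m}$, by Lemma A.1. Otherwise, by (3), there is a group $i$ such that $R_j(u)>\sum_kR_j^{i,k}(u)$ for some $u$. Let $\theta_{j,i}$ be the conditional probability of this last event.

Split group $i$ into two halves of size $B=2^{m-1}$. Let $\theta'$ and $\theta''$ be the conditional probabilities that $R_j$ somewhere exceeds the sum over the first half and over the second half, respectively. Both are at least $\theta_{j,i}$, so $\theta_{j,i}^2\le\theta'\theta''$.

Now condition only on the coins of pilots for tables of levels below $j$. Then $\theta'$ and $\theta''$ are independent. Moreover, the fresh $R_j$ and the $R_j^{i,k}$ are i.i.d., because all come from $m$-passes that use the same tables. Apply Lemma A.3 with $S=V^j$, noting that $(B+1)V^j\le4^{\bar m}$. Each of $\theta'$ and $\theta''$ has conditional mean at most
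$$(2\bar m+2)/B\le8\bar m\,2^{-m}.$$
Thus $\|\theta_{j,i}\|_2\le8\bar m2^{-m}$. The union bound and the triangle inequality give $\|\theta_m\|_2\le\ell(1+8n\bar m)2^{-m}\le\Gamma2^{-m}$. ∎

**Lemma A.5 (Cost).** *For any base model, a main pass has expected cost $O(N\ell^4n^3\bar m^5)$. The cost counts its survivors at all levels and the queries needed to build every stage that it examines.*

*Proof.* Suppose a pass uses stage $s$ at level $j$. By (2), a candidate survives with probability at most $Na_j/L_j^s\le2^sNa_j/R_j$. By (2) and (5), the conditional expected number of survivors is at most
$$2^sN(1+\ln4^{\bar m})\le3\bar mN2^s.$$

If a pass ever examines stage $s\ge2$, then the $(s-1)$-pass driven by the same coins overflows. So, given $\mathcal T$, stage $s$ is examined with probability at most $\theta_{s-1}$. The conditional expected number of survivors of a fresh $m$-pass, including the root, is therefore at most
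$$S_m=4\ell\bar mN\sum_{s=1}^m2^s\theta_{s-1}.$$
By Lemma A.4, $\|S_m\|_2\le8\ell\bar m^2N\Gamma$. Both $S_m$ and $\theta_{m-1}$ depend only on pilots of stages below $m$.

Condition on those pilots. Whether the main pass examines stage $m$ now depends only on its own coins, while the cost of building stage $m$ depends only on the coins of the stage-$m$ pilots. The two are therefore conditionally independent. There are $\ell n2^m$ such pilots. Each is an initial segment of an $m$-pass whose coins are independent of the tables it consults, so each has conditional expected cost at most $S_m$. By Cauchy–Schwarz, stage $m$ contributes at most
$$\mathbb E\big[\theta_{m-1}\cdot\ell n2^mS_m\big]\le16\,\ell^2n\bar m^2N\Gamma^2.$$
Summing over $m\le\bar m$ gives $O(N\ell^4n^3\bar m^5)$.

Before any overflow, the main pass itself has at most $\mathbb ES_{\bar m}$ expected survivors. An overflow adds at most $2V^\ell\le2^{\bar m+1}$ survivors and has probability at most $\Gamma2^{-\bar m}$. Both contributions are within the stated bound. ∎

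Call $\mathcal T$ *valid* if $L_j^m(u)\le2\operatorname{rank}(u)$ for all $j$, $m$ and $u$.

**Lemma A.6 (Concentration).** *$\mathcal T$ is valid with probability at least $1-\varepsilon$. Fix a valid $\mathcal T$ and a distribution $q$ with $C_\ell(q)\le C$. For a main pass, $W=\sum_uw_\ell(u)q(u)$ satisfies*
$$\Pr(|W-1|>1/2)\le\varepsilon,\qquad\mathbb E\min\{W,2\}\ge1-\varepsilon.$$

*Proof.* Given the tables of lower levels, the $n$ averages in (3) are independent and have mean at most $\operatorname{rank}(u)$. By Markov's inequality, their minimum exceeds $2\operatorname{rank}(u)$ with probability at most $2^{-n}$. A union bound over at most $2\bar mV^\ell$ pairs $(m,u)$ proves the first claim.

Let $\kappa=2C/N$ and $W_j=\sum_uw_j(u)q(u)$. Condition on the levels before $j$. The variables $Y_u=w_j(u)q(u)$ are independent, and their means $\mu_u$ sum to $W_{j-1}$. Either $Y_u$ is deterministic, or $b_j(u)=L_j(u)/N$, in which case validity gives $0\le Y_u\le\kappa$. In both cases, for $|t|\le1/\kappa$,
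$$\mathbb Ee^{tY_u}\le\exp\big((t+\kappa t^2)\mu_u\big).$$
In the second case this follows from $e^z\le1+z+z^2$ for $|z|\le1$. Consequently,
$$\mathbb Ee^{tW_j}\le\mathbb Ee^{(t+\kappa t^2)W_{j-1}}.\tag{8}$$

Let $\lambda=1/(16\kappa\ell)$, so that $\lambda\ge4\ln(2/\varepsilon)\ge1$. Put $t_0=\pm\lambda$ and $t_{i+1}=t_i+\kappa t_i^2$. By induction, for $i\le\ell$,
$$0\le t_i-t_0\le4i\kappa\lambda^2\le\lambda/4,\qquad |t_i|\le2\lambda\le1/\kappa.$$
Applying (8) $\ell$ times gives $\mathbb Ee^{\pm\lambda(W-1)}\le e^{\lambda/4}$. Hence $\Pr(|W-1|>1/2)\le2e^{-\lambda/4}\le\varepsilon$.

Also, $\mathbb E\max\{W-2,0\}\le\mathbb Ee^{\lambda(W-2)}\le e^{-3\lambda/4}\le\varepsilon$. Since $\mathbb EW=1$, the last claim follows. ∎

**Lemma A.7 (Selection).** *Fix a valid $\mathcal T$ and a distribution $q$ on $\mathcal V^\ell$ with $C_\ell(q)\le C$. Let $g=Z(q+z)$, where $Z>0$ is a constant and $z\ge0$ is a function. If $2Z\le D\le16Z$, then the output of $\mathrm{Select}(g,D)$ is within $\|z\|_1+2\varepsilon$ of $q$ in total variation.*

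*Proof.* Let $\nu(u)$ be the probability that one trial returns $u$. Since $\mathbb Ew_\ell(u)=1$, we have $\nu\le g/D$. By Lemma A.6,
$$\|\nu\|_1=\mathbb E\min\Big\{1,\frac{\sum_uw_\ell(u)g(u)}D\Big\}\ge\frac ZD\,\mathbb E\min\{2,W\}\ge\frac{(1-\varepsilon)Z}D\ge\frac1{32}.$$
The law $\bar\nu=\nu/\|\nu\|_1$ of a returned prefix thus satisfies $(1-\varepsilon)\bar\nu\le q+z$. So $\bar\nu-q\le z+\varepsilon\bar\nu$, and $\mathrm{TV}(\bar\nu,q)\le\|z\|_1+\varepsilon$. All trials fail with probability at most $\varepsilon$. ∎

### A.6 Proof of Theorem 3.4 and Corollary 3.5

The sampler runs at most $1+\lceil32\ln(1/\varepsilon)\rceil$ main passes, so Lemma A.5 gives the query bound.

Consider the first main pass. Let $W=\sum_uw_\ell(u)p_r(u)$, and define $X$ as in (7). By Lemma A.6 and Markov's inequality, the following all hold with probability at least $1-2\varepsilon-4\omega_\ell$:
$$\mathcal T\text{ is valid},\qquad\tfrac12\le W\le\tfrac32,\qquad X\le\tfrac14.$$

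For $0<Z\le1$, equation (1) and $p_r\le\beta_\ell$ give
$$Zp_r\le g_{Z/\alpha}\le Zp_r+\min\{\beta_\ell,Mp_f\}.\tag{9}$$
On the event above, $\Phi(1/\alpha)\ge W\ge\frac12$ and $\Phi(1/(8\alpha))\le W/8+X\le\frac7{16}$. Hence $c_{1/2}=Z/\alpha$ for some $Z\in[\frac18,1]$.

By (9), $g_{c_{1/2}}=Z(p_r+z)$ with $z\ge0$ and $\|z\|_1\le8\omega_\ell$. The value $D=2$ lies in $[2Z,16Z]$. Given $\mathcal T$, the later main passes are independent of the first, so Lemma A.7 applies. The selected prefix therefore has overall error at most
$$(2\varepsilon+4\omega_\ell)+(8\omega_\ell+2\varepsilon).$$
Lemma A.2 adds $\omega_\ell$, which proves the theorem.

For the corollary, take $\beta_j=Ae^{-h_rj}$. Lemma 3.1 gives $\omega_j\le A^2e^{-(h_r-h_f)j}$. We may therefore take $C=1+A^2$, and $\omega_\ell\le\varepsilon$. The sampler uses fresh randomness for each prompt, so coupling the two interactions one response at a time bounds the adversary's advantage by $17Q\varepsilon$. ∎

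### A.7 Proof of Theorem 3.6

Let $g=pf=Zq$. Run one main pass, set $D=4\sum_uw_H(u)g(u)$, and call $\mathrm{Select}(g,D)$. If $D=0$, output an arbitrary response.

By Lemma A.6, with probability at least $1-2\varepsilon$ the tables are valid and $D\in[2Z,6Z]$. Lemma A.7 with $z=0$ then gives total error at most $4\varepsilon$. The function $f$ is evaluated only on final survivors of main passes, so Lemma A.5 bounds the cost.

Lemmas A.1 and A.3–A.7 use only that $\preceq$ is a fixed total order on each level. This proves the last assertion. ∎

### A.8 Proof of Theorem 3.8

Split $\mathcal V$ into halves $\mathcal V_0$ and $\mathcal V_1$. Choose sets $I_i\subseteq\mathcal V_0$ of size $K_i/K_{i-1}$, and let $F_j=I_1\times\dots\times I_j$. Let $\sigma$ be uniform on $F_H$ and let $\rho$ be uniform on $\mathcal V_1^H$. These two distributions have disjoint sets of first tokens. The distribution $\rho$ obeys the ceilings, because $(2/V)^j\le\beta_j$.

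**Part 1.** Take $p=\alpha\rho+(1-\alpha)\sigma$ with $\alpha<1/2$. This base model has two decompositions with $p_f=\sigma$:

- $p_r=\rho$, with retain weight $\alpha$;
- $p_r=(1-\eta)\rho+\eta\sigma$, with retain weight $\alpha/(1-\eta)$.

Both lie in $\mathcal M$, since $\eta/K_j\le\beta_j$ for all $j$. The two targets are at distance $\eta$, so any output law is at distance at least $\eta/2$ from one of them.

**Part 2.** Let $t=\max\{1,\eta/\beta_h\}$. This is a power of two, and $t\le K_h$. Split $F_h$, in lexicographic order, into $t$ consecutive blocks of size $d=K_h/t$. Form a set $U$ by choosing one element from each block, uniformly and independently.

Let $\rho_U$ be uniform on $U\times\mathcal V_1^{H-h}$. Let $\sigma_U$ be uniform on the members of $F_H$ whose first $h$ tokens lie in $U$. Define
$$p_r=(1-\eta)\rho+\eta\rho_U,\qquad(1-\alpha)p_f=(1-\alpha+\alpha\eta)\sigma-\alpha\eta\,\sigma_U.$$
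Since $\sigma_U\le d\sigma$, for small $\alpha$ this makes $p_f$ a distribution supported in $F_H$.

We check the ceilings. For $j\le h$, the extensions in $F_h$ of a prefix $u\in F_j$ form an aligned dyadic interval. This interval either lies in one block or is a union of $t/K_j$ blocks. Hence
$$\eta\rho_U(u)\le\max\{\eta/t,\ \eta/K_j\}\le\beta_j.$$
For $j>h$ we have $\eta\rho_U(u)\le\beta_h(2/V)^{j-h}\le\beta_j$. So the mixture lies in $\mathcal M$.

The base model is
$$p=\alpha(1-\eta)\rho+(1-\alpha+\alpha\eta)\sigma+\alpha\eta(\rho_U-\sigma_U).$$
The last term vanishes on prefixes of length at most $h$, so queries at prefixes shorter than $h$ reveal nothing about $U$. Any other query or classifier evaluation depends on $U$ only through whether its first $h$ tokens belong to $U$. (We set the classifier to zero where $p=0$.) Each query is therefore at most one membership test.

Count the output as one more test. Let $\tau$ be the total number of tests, so that $\mathbb E\tau\le Q+1$, where $Q$ is the largest expected number of queries over the choices of $U$. Under $p_r$, the first $h$ tokens lie in $U$ with probability $\eta$. An algorithm with error at most $\eta/2$ must therefore make a positive test with probability at least $\eta/2$.

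Given that all earlier tests were negative, each of the first $d/2$ tests is positive with probability at most $2/d$. Hence
$$\frac\eta2\le\frac2d\,\mathbb E\tau+\Pr(\tau>d/2)\le\frac{4(Q+1)}d.$$
Since $\eta d=\min\{\eta K_h,K_h\beta_h\}$, the claim follows. ∎

### A.9 Proof of Theorem 3.10

The Bayes classifier is $f^*(x,y)=\alpha(x)p_r(y\mid x)/p(y\mid x)$. Define
$$\delta(x)=\mathbb E_{y\sim p(\cdot\mid x)}\,\mathrm{KL}\big(\mathrm{Bernoulli}(f^*(x,y))\,\big\|\,\mathrm{Bernoulli}(\hat f(x,y))\big).$$
The excess risk equals $\mathbb E_{x\sim p}\,\delta(x)$, so this expectation is at most $\delta$.

Consider an ideal gated sampler that uses $f^*$. Each of its rounds accepts with probability $\alpha$, and an accepted response has law $p_r(\cdot\mid x)$. Its error is thus at most $(1-\alpha)^k\Delta(x)$, and its expected number of rounds is at most $\min\{k,1/\alpha\}$.

By the chain rule, the KL divergence from the ideal transcript to the actual one is at most $\min\{k,1/\alpha\}\,\delta(x)$. Pinsker's inequality gives
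$$\mathcal E(x)\le\sqrt{\tfrac12\min\{k,1/\alpha\}\,\delta(x)}+(1-\alpha)^k\Delta(x).$$

The prompt marginals are $p_r(x)=\alpha\,p(x)/(1-\gamma)$ and $p_f(x)=(1-\alpha)p(x)/\gamma$. Therefore $\mathbb E_{p_r}[\delta(x)/\alpha]\le\delta/(1-\gamma)$ and $\mathbb E_{p_f}\delta(x)\le\delta/\gamma$. Also,
$$\mathbb E_{p_r}(1-\alpha)^k=\frac\gamma{1-\gamma}\,\mathbb E_{p_f}\big[\alpha(1-\alpha)^{k-1}\big]\le\frac\gamma{(1-\gamma)k}.$$
Both bounds now follow from Jensen's inequality and $\Delta\le1$. ∎
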